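# A SHORT PROOF OF A CORRECTED LIMIT THEOREM FOR TWO NON-NEGATIVE CONDITIONAL DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

We give an elementary proof of the asymptotic expansions of Hyndman and Yao (2002) for their two conditional density estimators. The published statement is false as it stands, so we prove a corrected one. We keep the mixing and bandwidth conditions, take the kernels bounded and the conditional density smooth, and add a condition against local clustering of the data. We correct one variance constant and, for a differentiable design density, the bias at even degrees. A log-polynomial fit of degree two or more can collapse onto a spike. For these degrees we either bound the fitted curve or assume $nhb^3\to\infty$. The only limit theorem used is Lindeberg's, for independent variables.

*Keywords:* Absolute regularity; Asymptotic normality; Conditional density; Kernel smoothing; Local least squares

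## 1 INTRODUCTION

This paper has two aims. The first is to give a short and complete proof of Theorem 1 of Hyndman and Yao (2002), hereafter HY. That theorem describes the bias and limiting distribution of a local log-polynomial estimator and a constrained local linear estimator of a conditional density. The second aim is to repair its statement. We treat both estimators and every polynomial degree, but two of the printed formulae are wrong and two restrictions are missing. Remarks 1–3 list the changes.

The proof in HY derives consistency from a uniform convergence statement which is left unproved. It then builds a second criterion by freezing a Taylor remainder, and analyses its minimizer using lemmas of Yao and Tong (2000) and a central limit theorem for mixing sequences from Peligrad (1986). Finally it compares the two minimizers. We know of no other proof for the log-polynomial estimator. For local polynomial estimators under mixing, see Masry and Fan (1997) and Xiong and Ou (2019); the usual method there is to split the sample into large and small blocks.

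We need no second criterion, no blocks and no limit theorem for dependent variables. A telescoping identity reduces normality to the independent case. Consistency follows from writing the criterion as an integral over the level sets of the fitted curve, which are unions of a bounded number of intervals. One Taylor expansion of the normal equations then gives the result.

These devices have precedents. Comparing a characteristic function with a product by telescoping is the method of Newman (1980). Closely related arguments without blocks appear in Rio (1995) and, for kernel density estimators, in Coulon-Prieur and Doukhan (2000) and Bardet *et al.* (2008). Our level-set integrand is, up to sign, an excess mass in the sense of Müller and Sawitzki (1991). Expanding the normal equations is standard in local fitting; see Fan, Heckman and Wand (1995) and Gozalo and Linton (2000). The closest treatment of that step is by Kristensen and Lee (2019), who also rescale the coefficients and restrict the range of the fitted curve.

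Section 2 defines the estimators and states the theorem. Section 3 gives two counterexamples to the uncorrected statement. The proof is in the Appendix.

## 2 CONDITIONAL DENSITY ESTIMATION

Let $\{(X_i,Y_i)\}$ be a strictly stationary sequence in $\mathbb R^2$, observed for $1\le i\le n$. Write $f$ for the density of $X_i$ and $g(y|x)$ for the conditional density of $Y_i$ given $X_i=x$. The $j$th derivatives of $g$ in $y$ and in $x$ are denoted by $g^{(j)}$ and $g^{(|j)}$ respectively.

The point $(x,y)$ is fixed. HY assume throughout that $g$ is smooth in both arguments. We use this only to mean that $g$ and $g^{(2)}$ are jointly continuous near $(x,y)$.

### 2.1 The Two Estimators

For kernels $K,W$ and bandwidths $b,h$, put $K_b(u)=b^{-1}K(u/b)$ and $W_h(u)=h^{-1}W(u/h)$. For $r\ge1$ let $A(s,\theta)=\exp(\theta_0+\theta_1s+\dots+\theta_rs^r)$ and

$$R_1(\theta)=\sum_{i=1}^n\{K_b(Y_i-y)-A(X_i-x,\theta)\}^2\,W_h(X_i-x).\tag{2.1}$$

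Fix $M$ with $g(y|x)<M\le\infty$. The **local parametric estimator** is $\hat g_1(y|x)=A(0,\hat\theta)$, where $\hat\theta$ is any minimizer of $R_1$ subject to $A(s,\theta)\le M$ on the support window $|s|\le h$. The definition in HY is the case $M=\infty$.

The **constrained local linear estimator** $\hat g_2(y|x)$ is the fitted $\theta_0$ when $A(s,\theta)$ in (2.1) is replaced by $\theta_0+\theta_1s$ with $\theta_0>0$.

### 2.2 Asymptotic Expansions

Let $r_1=r+1$ for odd $r$ and $r_1=r+2$ for even $r$. The first four conditions are those of HY.

**(C1)** $f$ is continuous and positive at $x$, $g(y|x)>0$, and $g(y|\cdot)$ is $r_1$ times continuously differentiable near $x$.

**(C2)** $K$ and $W$ are symmetric probability densities with compact support, and $W$ is Lipschitz on $\mathbb R$. After rescaling, we take both supports to lie in $[-1,1]$.

**(C3)** The absolute regularity coefficients of the process satisfy $\sum_j j^2\beta(j)^{\delta/(1+\delta)}<\infty$ for some $\delta\in[0,1)$, where $0^0=0$.

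**(C4)** $h\to0$, $b\to0$, $nhb\to\infty$ and $\liminf nh^{2(r+1)}>0$.

We add one more. Let $H_i=\{|X_i-x|\le h,\ |Y_i-y|\le b\}$, and call observation $i$ a *hit* if $H_i$ occurs.

**(C5)** $K$ is bounded, and $\sum_{j\ge1}\min\{\beta(j),P(H_1\cap H_{1+j})\}=o(hb)$.

Put $\kappa_2=\int u^2W$, $\nu_0=\int W^2$, $\mu_2=\int u^2K$ and $\lambda_0=\int K^2$. Let $z(u)=(1,u,\dots,u^r)^\top$ and $S=\int zz^\top W$, and define

$$q(u)=(1,0,\dots,0)S^{-1}z(u),\qquad \tau_r^2=\lambda_0\int q^2W^2,\qquad \eta_r=\frac1{(r+1)!}\int u^{r_1}qW .$$

These constants agree with those of HY. Let $\theta_{xy}$ be the coefficient vector of the Taylor polynomial of degree $r$ of $s\mapsto\log g(y|x+s)$ at $0$. Set $\Delta_j=g^{(|j)}(y|x)-A^{(j)}(0,\theta_{xy})$, where $A^{(j)}$ is the $j$th derivative in $s$. Thus $\Delta_j=0$ for $j\le r$.

**THEOREM 1** *Assume (C1)–(C5). Below, $Z_{n1}$ and $Z_{n2}$ denote random variables which converge in distribution to $N(0,1)$.*

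*(i) Suppose that $r=1$, or that $nhb^3\to\infty$, or that $M<\infty$. Then $\hat g_1$ exists with probability tending to one, and*

$$\hat g_1(y|x)-g(y|x)=\Big\{\frac{g(y|x)}{nhb\,f(x)}\Big\}^{1/2}\tau_rZ_{n1}+B_n+b^2\frac{\mu_2}2g^{(2)}(y|x)+o_p\{(nhb)^{-1/2}+h^{r_1}+b^2\},\tag{2.2}$$

*where $B_n$ is the non-random integral (4.8). For odd $r$,*

$$B_n=h^{r_1}\eta_r\Delta_{r_1}+o(h^{r_1}).\tag{2.3}$$

*For even $r$ we have $B_n=o(h^{r+1})$, and if $f$ is differentiable at $x$ then*

$$B_n=h^{r_1}\eta_r\Big[\frac{\Delta_{r+2}}{r+2}+\Delta_{r+1}\Big\{\frac{f'(x)}{f(x)}+\frac{g^{(|1)}(y|x)}{g(y|x)}\Big\}\Big]+o(h^{r_1}).\tag{2.4}$$

*(ii) Let $r=1$. Then $\hat g_2$ exists with probability tending to one, and*

$$\hat g_2(y|x)-g(y|x)=\Big\{\frac{\lambda_0\nu_0\,g(y|x)}{nhb\,f(x)}\Big\}^{1/2}Z_{n2}+h^2\frac{\kappa_2}2g^{(|2)}(y|x)+b^2\frac{\mu_2}2g^{(2)}(y|x)+o_p\{(nhb)^{-1/2}+h^2+b^2\}.\tag{2.5}$$

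HY write their expansions with exactly normal variables. The two forms are equivalent on an enlarged probability space, since a randomized quantile transform makes $Z_{nj}$ exactly normal and changes it by $o_p(1)$.

*Remark 1* For odd $r$, (2.2)–(2.3) is exactly the expansion in HY. They also state (2.3) for even $r$, where it is incorrect. For instance, let $r=2$, let $f$ be constant near $x$, and let $g(y|x+s)=g(y|x)+s^4$ for small $s$. Then (2.3) is four times the true bias (2.4), and this term dominates the expansion when $h=n^{-1/20}$ and $b=n^{-1/5}$. Their version of (2.5) omits $\nu_0$, although this factor appears in their Remark 2.

*Remark 2* The bound on the sum in (C5) cannot be dropped (Example 1). It is automatic for independent data. It also holds whenever $\sup_jP(H_1\cap H_{1+j})=O\{(hb)^{3/2}\}$. Indeed, (C3) gives $\beta(j)=O(j^{-4})$, so by dominated convergence

$$\sum_j\min\{\beta(j),(hb)^{3/2}\}\le hb\sum_j\min\{\beta(j)^{1/3},(hb)^{1/2}\}=o(hb).\tag{2.6}$$

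It is therefore enough that $(X_1,Y_1,X_{1+j},Y_{1+j})$ have a density bounded uniformly in $j$, a customary assumption; compare (A4) of Xiong and Ou (2019). If $X_i=Y_{i-m}$, then at lag $j=m$ a bounded density for the three distinct variables suffices, because $hb\min(h,b)\le(hb)^{3/2}$.

*Remark 3* The proviso in (i) cannot be dropped either (Example 2). With $r=1$, or with any finite $M$, all bandwidths in (C4) are covered. The condition $nhb^3\to\infty$ holds for the optimal bandwidths of HY, namely $h\asymp n^{-2/(5r_1+2)}$ and $b\asymp h^{r_1/2}$; we do not claim that it is sharp. Moreover, (2.2) holds for the unrestricted minimizer whenever that minimizer is $O_p(1)$, since it then satisfies a finite bound $M$ with probability arbitrarily close to one. Under (C1)–(C5), this covers every case in which the consistency lemma of HY is true.

## 3 EXAMPLES

In both examples $(X_i,Y_i)$ is uniform on $[-1,1]^2$, $x=y=0$, $W(u)=(1-|u|)_+$, and $K=\frac12$ on $[-1,1]$. Conditions (C1)–(C4) hold in both. The proof of Theorem 1 does not use this section.

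*Example 1* Let $\zeta_i$ be independent and uniform on $[-1,1]^2$. Independently of these, let $\xi_i\in\{0,1\}$ be fair coin tosses, and put $(X_i,Y_i)=\zeta_{i+\xi_i}$. This process is stationary and 1-dependent. Take $r=1$ and $h=b=n^{-1/5}$.

The sum in (C5) is $O(hb)$, which suffices for every step of the Appendix except Lemma 1(b). For $2\le k\le n$, the point $\zeta_k$ occurs $m_k=1-\xi_k+\xi_{k-1}$ times in the sample, and $n^{-1}\sum m_k^2\to3/2$ almost surely. Lindeberg's theorem, applied conditionally on the coin tosses, gives Lemma 1(b) with the variance multiplied by $3/2$. Both estimators therefore have $3/2$ times the asymptotic variance in Theorem 1.

*Example 2* Take independent observations, $r=2$, $M=\infty$, $h=n^{-1/6}$ and $N=nhb=\log n$. Put $u_i=X_i/h$ and $\ell=n^{-1/2}$. By binomial tail bounds, the following hold with probability tending to one:

- there are at most $2N$ hits, and one of them has $W(u_i)\ge\frac12$;
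- no hit has $u_i$ within $N^{-2}$ of $0$ or $\pm1$;
- every subinterval of $[-1,1]$ of length $\ell$ contains at least $n^{1/4}$ of the $u_i$.

On this event, suppose that a minimizer $\hat\theta$ exists. Then $\varphi(u)=2bA(hu,\hat\theta)$ minimizes

$$\sum_iW(u_i)\varphi(u_i)^2-2\sum_{\rm hits}W(u_i)\varphi(u_i)$$

over exponentials of quadratics. Narrow Gaussian bumps of height one at a hit show that the minimum is at most $-\frac12$. Hence $\varphi(v)\ge1/(8N)$ at the location $v$ of some hit, and $\sum W(u_i)\varphi(u_i)^2\le8N$ by the Cauchy–Schwarz inequality.

For large $n$ we have $W\ge N^{-2}/2$ within $\ell$ of $v$. So $\varphi(v)^2\le16N^3$, and each of $(v-\ell,v)$ and $(v,v+\ell)$ contains a point where $\varphi^2\le16N^3n^{-1/4}\le e^{-2}\varphi(v)^2$. The quadratic $\log\varphi$ is therefore concave, and $\log\varphi(0)\le\log\varphi(v)-|v|/\ell$. Thus

$$\hat g_1(0|0)\le2N^{3/2}b^{-1}\exp(-n^{1/2}/N^2)\to0,$$

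whereas $g(0|0)=\frac12$. The unrestricted estimator is not even consistent.

## References

Bardet, J.-M., Doukhan, P., Lang, G. and Ragache, N. (2008) "Dependent Lindeberg central limit theorem and some applications", *ESAIM Probab. Statist.* **12**, 154–172.

Coulon-Prieur, C. and Doukhan, P. (2000) "A triangular central limit theorem under a new weak dependence condition", *Statist. Probab. Lett.* **47**, 61–68.

Fan, J., Heckman, N. E. and Wand, M. P. (1995) "Local polynomial kernel regression for generalized linear models and quasi-likelihood functions", *J. Amer. Statist. Assoc.* **90**, 141–150.

Gozalo, P. and Linton, O. (2000) "Local nonlinear least squares: using parametric information in nonparametric regression", *J. Econometrics* **99**, 63–106.

Hyndman, R. J. and Yao, Q. (2002) "Nonparametric estimation and symmetry tests for conditional density functions", *J. Nonparametr. Statist.* **14**, 259–278.

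Ibragimov, I. A. (1962) "Some limit theorems for stationary processes", *Theory Probab. Appl.* **7**, 349–382.

Kristensen, D. and Lee, Y. J. (2019) "Local polynomial estimation of time-varying parameters in nonlinear models", arXiv:1904.05209.

Masry, E. and Fan, J. (1997) "Local polynomial estimation of regression functions for mixing processes", *Scand. J. Statist.* **24**, 165–179.

Müller, D. W. and Sawitzki, G. (1991) "Excess mass estimates and tests for multimodality", *J. Amer. Statist. Assoc.* **86**, 738–746.

Newman, C. M. (1980) "Normal fluctuations and the FKG inequalities", *Comm. Math. Phys.* **74**, 119–128.

Peligrad, M. (1986) "Recent advances in the central limit theorem and its weak invariance principle for mixing sequences of random variables", In: Eberlein, E. and Taqqu, M. S. (Eds.), *Dependence in Probability and Statistics* (Birkhäuser, Boston), 193–223.

Rio, E. (1995) "About the Lindeberg method for strongly mixing sequences", *ESAIM Probab. Statist.* **1**, 35–61.

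Xiong, X. and Ou, M. (2019) "Nonparametric estimation of the conditional density function with right-censored and dependent data", arXiv:1907.04956.

Yao, Q. and Tong, H. (2000) "Nonparametric estimation of ratios of noise to signal in stochastic regression", *Statistica Sinica* **10**, 751–770.

## 4 APPENDIX: PROOF OF THEOREM 1

We quote two classical facts.

- *Covariance inequality* (Ibragimov, 1962). Let $\xi$ be a function of the observations up to time $k$, and $\zeta$ a function of those from time $k+j$ on, both complex with modulus at most one. Then $\operatorname{Cov}(\xi,\zeta)=E\xi\zeta-E\xi E\zeta$ has modulus at most $16\beta(j)$.
- *Lindeberg's theorem, bounded case.* If each row of an array consists of independent centred variables, bounded by a constant tending to zero and with total variance tending to $\sigma^2$, then the row sums converge in distribution to $N(0,\sigma^2)$.

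Write $f_0=f(x)$, $g_0=g(y|x)$, $N=nhb$, $\epsilon_n=N^{-1/2}+b^2$ and $u_i=(X_i-x)/h$. The letter $C$ denotes constants, and $\|\cdot\|$ is the supremum norm. Define two random measures on $[-1,1]$ by

$$P_n\psi=\frac1{nh}\sum_{i=1}^n\psi(u_i)W(u_i),\qquad Q_n\psi=\frac1{nh}\sum_{i=1}^n\psi(u_i)W(u_i)K_b(Y_i-y).$$

A change of variables and Taylor's formula in $y$ give, uniformly over $\|\psi\|\le1$,

$$\begin{aligned}EP_n\psi&=\int\psi W f(x+hu)\,du,\\ EQ_n\psi&=\int\psi Wf(x+hu)\Big\{g(y|x+hu)+b^2\frac{\mu_2}2g^{(2)}(y|x)\Big\}du+o(b^2).\end{aligned}\tag{4.1}$$

**LEMMA 1** *(a) Uniformly over $\|\psi\|\le1$, we have $\operatorname{Var}Q_n\psi=O(N^{-1})$ and*

$$\operatorname{Var}P_n\psi\le\frac{C}{nh^{3/2}}\|\psi W\|^{3/2}\Big(\int|\psi|W\Big)^{1/2}=o(\epsilon_n^2).\tag{4.2}$$

*(b) If non-random functions $\psi_n$ converge uniformly to a bounded $\psi$, then $N^{1/2}(Q_n\psi_n-EQ_n\psi_n)$ is asymptotically normal with mean zero and variance $\lambda_0f_0g_0\int\psi^2W^2$.*

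*Proof* The lag $j$ covariance of $(\psi W)(u_i)$ is bounded both by $Ch\|\psi W\|\int|\psi|W$ and by $16\|\psi W\|^2\beta(j)$, where we set $\beta(0)=1$. Summing the geometric mean of these bounds gives the inequality in (4.2). Its right side is $o(\epsilon_n^2)$ because $\epsilon_n\ge(N^{-1/2})^{4/5}(b^2)^{1/5}=(nh)^{-2/5}$ and, by (C4), $nh^{7/2}\to\infty$.

If the variables in the covariance inequality vanish off $H_k$ and $H_{k+j}$ respectively, then

$$|\operatorname{Cov}(\xi,\zeta)|\le c_j:=\min\{16\beta(j),\,P(H_1\cap H_{1+j})+P(H_1)^2\}.$$

Since $P(H_1)=O(hb)$, (C5) and (2.6) give $\sum_{j\ge1}c_j=o(hb)$. Now $Q_n\psi=N^{-1}\sum U_k$, where $U_k=(\psi W)(u_k)K\{(Y_k-y)/b\}$ is bounded and vanishes off $H_k$. Hence $\operatorname{Var}Q_n\psi\le CnN^{-2}(hb+\sum c_j)=O(N^{-1})$.

For (b), form $U_k$ with $\psi_n$, fix a real $s$, and put $e_k=\exp(\mathrm isN^{-1/2}U_k)$. Then $|e_k|=1$ and $|e_k-1|\le CN^{-1/2}1_{H_k}$. We telescope twice:

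$$E\prod_ke_k-\prod_kEe_k=\sum_k\Big(\prod_{l<k}Ee_l\Big)\operatorname{Cov}\Big(e_k,\prod_{l>k}e_l\Big),\qquad \prod_{l>k}e_l=1+\sum_{m>k}(e_m-1)\prod_{l>m}e_l .$$

It follows that

$$\Big|E\prod_ke_k-\prod_kEe_k\Big|\le\sum_{k<m}\Big|\operatorname{Cov}\Big(e_k-1,\,(e_m-1)\prod_{l>m}e_l\Big)\Big|\le\frac{Cn}N\sum_jc_j\to0 .$$

So the limit law is the same as if the $U_k$ were independent. Lindeberg's theorem applies, because $nN^{-1}\operatorname{Var}U_1\to\lambda_0f_0g_0\int\psi^2W^2$. ■

Rescale the parameter by $t_j=h^j\theta_j$, so that $A(hu,\theta)=\varphi_t(u):=\exp\{t^\top z(u)\}$ for $|u|\le1$. Up to a term free of $t$, the criterion $R_1/n$ equals $L(\varphi_t)$, where

$$L(\varphi)=P_n(\varphi^2)-2Q_n\varphi .$$

The constant curve $g_0$ corresponds to $t_*=(\log g_0,0,\dots,0)^\top$.

**LEMMA 2** *Under the assumptions of Theorem 1(i), for each $\varepsilon>0$, with probability tending to one a minimizer $\hat t$ exists and every minimizer satisfies $|\hat t-t_*|<\varepsilon$.*

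*Proof* Take $\varepsilon$ so small that $\varphi_t<M$ whenever $|t-t_*|\le\varepsilon$. This ball is compact. It therefore suffices to show that, with probability tending to one, $L(\varphi_t)>L(g_0)$ for all admissible $t$ with $|t-t_*|\ge\varepsilon$.

For $0<T\le\infty$,

$$L(\varphi_t\wedge T)=2\int_0^T\{sP_n(\varphi_t>s)-Q_n(\varphi_t>s)\}\,ds,\tag{4.3}$$

and each set $\{\varphi_t>s\}$ is a disjoint union of at most $r$ intervals. By (4.1) and Lemma 1(a), $P_n(I)\to f_0\int_IW$ and $Q_n(I)\to f_0g_0\int_IW$ in probability for each interval $I$. Monotonicity and a finite grid make this convergence uniform in $I$. Hence for finite $T>g_0$, uniformly over $t\in\mathbb R^{r+1}$,

$$L(\varphi_t\wedge T)-L(g_0)=f_0\int(\varphi_t\wedge T-g_0)^2W+o_p(1).\tag{4.4}$$

Let $\gamma(T)$ be the infimum of the leading term over $|t-t_*|\ge\varepsilon$. It is non-decreasing in $T$. It is also positive. Otherwise some sequence of such polynomials $t^\top z$ would converge to $\log g_0$ almost everywhere on $\{W>0\}$, hence at $r+1$ distinct points, forcing $t\to t_*$. If $M<\infty$, taking $T=M$ completes the proof.

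Let $M=\infty$. We show below that, uniformly over the component intervals $I$ of the level sets,

$$Q_n(I)\le D_nP_n(I)^{2/3}+o_p(b),\qquad\text{where } D_n=O_p(1).\tag{4.5}$$

Since $Dp^{2/3}-sp\le D^3/s^2$ for all $p\ge0$, the integrand in (4.3) is then at least $-rD_n^3/s^2-o_p(b)$. It is non-negative for $s\ge\|K\|/b$. Thus for each finite $T\ge2g_0$,

$$\inf_{|t-t_*|\ge\varepsilon}L(\varphi_t)-L(g_0)\ge\gamma(2g_0)-2rD_n^3/T-o_p(1).$$

As $T$ may be taken arbitrarily large, the lemma follows. It remains to check (4.5).

*The case $nhb^3\to\infty$.* Here $\epsilon_n=o(b)$, so we can choose integers $m$ with $m\epsilon_n\to0$ and $mb\to\infty$. Split $[-1,1]$ into $m$ intervals $J$ with $\int_JW=1/m$. Apply Lemma 1(a) to $\psi=\sum_J\pm1_J$ and average over the signs. This gives

$$\sum_J\{\operatorname{Var}P_n(J)+\operatorname{Var}Q_n(J)\}=O(\epsilon_n^2)=o(m^{-2}).$$

By Chebyshev's inequality, with probability tending to one every $J$ has $P_n(J)\ge f_0/(2m)$ and $Q_n(J)\le2f_0g_0/m$. An interval $I$ consists of whole cells and at most two partial cells, so $Q_n(I)\le4g_0P_n(I)+4f_0g_0/m$. This implies (4.5), since $P_n(I)\le P_n1=O_p(1)$.

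*The case $r=1$.* A non-empty level set is now an interval containing $-1$ or $1$. By symmetry we consider those containing $1$. Let $2^m\le nh<2^{m+1}$, and choose $I_k=[v_k,1]$ with $v_0=-1$ and $\int_{I_k}W=2^{-k}$ for $0\le k\le m$.

The Lipschitz condition gives $W(u)^2\le C\int_u^1W$, so $W\le C2^{-k/2}$ on $I_k$. By (4.2) and Chebyshev's inequality, $P_n(I_k)\ge f_02^{-k-1}$ for all $k\le m$, except with probability at most

$$\frac C{nh^{3/2}}\sum_{k\le m}2^{3k/4}\le C(nh^3)^{-1/4}\to0 .$$

Also $G_n=\sum_{k\le m}2^{2k/3}Q_n(I_k)$ has bounded expectation by (4.1). If $I_{k+1}\subset I\subset I_k$ for some $k<m$, then $Q_n(I)\le G_n2^{-2k/3}\le G_n\{4P_n(I)/f_0\}^{2/3}$. Otherwise $I\subset I_m$, and $Q_n(I)\le Q_n(I_m)=O_p\{(nh)^{-1}\}=o_p(b)$. ■

*Proof of (2.2)* Let $t_n$ be the rescaled $\theta_{xy}$, so that $t_n\to t_*$. Put $a=\varphi_{t_n}$ and $d(u)=g(y|x+hu)-a(u)=O(h^{r+1})$. Define

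$$\omega_n(u)=\frac{a(u)^2f(x+hu)}{g_0^2f_0},\qquad S_n=\int zz^\top\omega_nW,\qquad q_n=(1,0,\dots,0)S_n^{-1}z .$$

Then $S_n\to S$, which is positive definite, and $\omega_n\to1$ and $q_n\to q$ uniformly on $[-1,1]$.

Let $\rho_n=\epsilon_n+h^{r+1}$ and $V(\psi)=Q_n\psi-P_n(a\psi)$. For uniformly bounded non-random $\psi_n$, (4.1) and Lemma 1(a) give

$$V(\psi_n)=Q_n\psi_n-EQ_n\psi_n+\int\psi_nWf(x+hu)\Big\{d+b^2\frac{\mu_2}2g^{(2)}(y|x)\Big\}du+o_p(\epsilon_n)=O_p(\rho_n).\tag{4.6}$$

At $t_n$ the function $\frac12L(\varphi_t)$ has gradient $-V(az)$ and Hessian

$$P_n(a^2zz^\top)-V(azz^\top)=f_0g_0^2S_n+O_p(\rho_n).$$

Its third derivatives near $t_*$ are bounded by $C(P_n1+Q_n1)=O_p(1)$. By Lemma 2, $w=\hat t-t_n=o_p(1)$, and with probability tending to one the gradient vanishes at $\hat t$. Taylor's formula therefore gives

$$V(az)=\{f_0g_0^2S_n+O_p(\rho_n+|w|)\}\,w .$$

This shows first that $w=O_p(\rho_n)$, and then that $w=(f_0g_0^2S_n)^{-1}V(az)+O_p(\rho_n^2)$. Since $\hat g_1(y|x)=g_0\exp(w_0)$,

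$$\hat g_1(y|x)-g_0=V(\psi_n)+O_p(\rho_n^2),\qquad\text{where }\psi_n=\frac{aq_n}{f_0g_0}\to\frac q{f_0}.\tag{4.7}$$

Here $\rho_n^2=o(\epsilon_n+h^{r_1})$. Substitute (4.6) into (4.7). By Lemma 1(b), the centred term multiplied by $N^{1/2}$ is asymptotically normal with variance $g_0\tau_r^2/f_0$. The term in $b^2$ is as stated, because $\int qW=1$. This proves (2.2) with

$$B_n=\int\frac{g_0\,d}{a}\,q_n\omega_nW .\tag{4.8}$$

■

*Proof of (2.3) and (2.4)* Uniformly on $[-1,1]$,

$$g_0d/a=\Delta_{r+1}(hu)^{r+1}/(r+1)!+o(h^{r+1}).$$

For odd $r$ this gives (2.3) at once.

Let $r$ be even. Let $\pi$ be the monic polynomial of degree $r+1$ which is orthogonal, with weight $W$, to all polynomials of lower degree. It is odd, because $W$ is symmetric. By construction, $\int pq_n\omega_nW=\int pqW=p(0)$ for every polynomial $p$ of degree at most $r$. Take $p=u^{r+1}-\pi$ and $p=u^{r+2}-u\pi$, and use $\int\pi q_nW=0$. We obtain

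$$\int u^{r+1}q_n\omega_nW=\int\pi q_n(\omega_n-1)W,\qquad\int u\pi qW=(r+1)!\,\eta_r .$$

The first integral tends to zero, so $B_n=o(h^{r+1})$.

Now suppose that $f'(x)$ exists, and put $c=g^{(|1)}(y|x)/g_0$. Then $\omega_n(u)-1=hu\{2c+f'(x)/f_0\}+o(h)$, so the first integral equals $h\{2c+f'(x)/f_0\}(r+1)!\,\eta_r+o(h)$. Also

$$\frac{g_0d}a=\frac{(hu)^{r+1}}{(r+1)!}\Big\{\Delta_{r+1}+hu\Big(\frac{\Delta_{r+2}}{r+2}-c\Delta_{r+1}\Big)\Big\}+o(h^{r+2}).$$

Inserting these two expansions in (4.8) gives (2.4). ■

*Proof of (2.5)* Take $r=1$ and redefine $a(u)=g_0+hu\,g^{(|1)}(y|x)$. Then (4.6) still holds, with $d=\frac12(hu)^2g^{(|2)}(y|x)+o(h^2)$. We have $P_n(zz^\top)\to f_0\operatorname{diag}(1,\kappa_2)$ in probability, so with probability tending to one the unconstrained linear fit is $a+w^\top z$, where $w=\{P_n(zz^\top)\}^{-1}V(z)$. Its intercept is

$$g_0+V(1)/f_0+o_p(\rho_n).$$

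This is positive with probability tending to one, and it then equals $\hat g_2(y|x)$. Applying (4.6) and Lemma 1(b) with $\psi_n=1/f_0$ gives (2.5). ■
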